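# Sharp limits for testing monotonicity with the smoothed Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä and Musta proposed to test monotonicity of a regression function by the $L_2$-distance between the kernel estimator and the smoothed Grenander estimator, calibrated by resampling from the latter. We determine when this test has the right level. We assume an equidistant design, i.i.d. errors with six moments, a bandwidth $b\asymp n^{-\gamma}$ with $0<\gamma<1/3$, and slopes bounded away from zero. Uniformly over a Hölder class of smoothness $\beta\in(1,2]$, the level is asymptotically exact if and only if $\gamma<4/15$ and $\beta>3/4+1/(6\gamma)$. For every $\gamma$, some fixed strictly decreasing $C^1$ function is rejected with probability tending to one. For $\gamma<2/9$, so is every strictly decreasing broken line with one corner. We also correct the $n^{2/3}$ limit theorem on which the test was based. For Gaussian errors, no function of the Grenander estimator approximates the kernel estimator at a better rate than $n^{-5/6}b^{-3/2}$.

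*Keywords:* smoothed Grenander estimator, testing monotonicity, bootstrap, lower bound, central limit theorem.

## 1. Introduction

The least squares estimator of a decreasing regression function, also called the Grenander-type estimator, is a step function. Smoothing it with a kernel goes back to Mukerjee [15] and Mammen [13]. The smoothed estimator is also a standard device for resampling. The bootstrap from the Grenander estimator itself is inconsistent, and smoothing repairs it [7, 17]. Smoothed bootstraps are used to calibrate tests in [3, 5].

Lopuhaä and Musta [11] studied the global error of the smoothed Grenander estimator $\tilde\lambda_n$ by comparing it with the kernel estimator $\hat\lambda_n$ of the same bandwidth $b$. Their Theorem 4.1 states that $n^{2/3}$ times the $L_p$-distance between the two converges in distribution. On this basis their Section 7 tests whether the regression function $\lambda$ is decreasing by means of
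$$
T_n=n^{2/3}\Big(\int_b^{1-b}\big(\tilde\lambda_n(t)-\hat\lambda_n(t)\big)^2dt\Big)^{1/2},
$$
with critical values simulated from $\tilde\lambda_n$. They assess the test by simulation.

In this paper we find how far the approximation and the test can be taken, for $b\asymp n^{-\gamma}$ with $0<\gamma<1/3$ and slopes bounded away from zero. For Gaussian errors, we show that every function of the Grenander estimator stays at distance of order at least $n^{-5/6}b^{-3/2}$ from $\hat\lambda_n$. At $\gamma=1/5$ this is $n^{-8/15}$, so Theorem 4.1 of [11] does not hold as stated. For twice continuously differentiable $\lambda$ we give the correct limit, and a central limit theorem for $T_n^2$ when $2/15<\gamma<4/15$.

Our main result concerns the test. Over a class of smoothness $\beta\in(1,2]$, three quantities compete. If one of them dominates, it decides the limiting size.

| dominating quantity | origin | limiting size |
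|---|---|---|
| $b^{2\beta-4}$ | roughness of $\lambda'$ | $1$ |
| $n^{-1/3}b^{-5/2}$ | fluctuation of $T_n^2$ | nominal |
| $(nb^5)^{-1}$ | noise in $\tilde\lambda_n'$ | $0$ |

At $\gamma=1/5$ the threshold is $\beta=19/12$, and a broken line is rejected with probability tending to one. The reason is that the gap between the cumulative sums and their concave majorant has mean approximately proportional to $|\lambda'|^{-1/3}$. The statistic differentiates this gap at scale $b$, so it responds to irregularity of $\lambda'$ even when $\lambda$ is decreasing. In the bootstrap world part of that irregularity has been smoothed away, and the critical value is too small.

The closest earlier result is Mammen's expansion [13] at a fixed point for $b\asymp n^{-1/5}$. It already contains a random term of order $n^{-8/15}$ and a deterministic term of order $n^{-2/3}$, and Theorem 3.2 below is its global counterpart. Localization of the gap, and central limit theorems for its integrals, are developed in [4, 8, 9, 10]. Our treatment of integrated squares follows the pattern of [1, 2]. We know of no earlier analysis of the level of this test, nor of a lower bound covering all functions of the Grenander estimator.

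Section 2 fixes the setting. Section 3 treats the distance between the two estimators, and Section 4 treats the test. The lemmas are proved in Section 5.

## 2. Assumptions and notations

We observe $Y_i=\lambda(i/n)+\epsilon_i$, $i=1,\dots,n$, and assume the following throughout.

**(B1)** The $\epsilon_i$ are i.i.d. with mean zero, variance one and finite sixth moment.

**(B2)** The kernel $k\in C^2(\mathbb R)$ is a symmetric probability density with support $[-1,1]$, and $b=b_0n^{-\gamma}$ with $b_0>0$ and $0<\gamma<1/3$.

Write $s=-\lambda'$. Fix $0<a_1<a_2$ and $H>0$. For $1<\beta\le2$, let $\mathcal F_\beta$ be the set of $\lambda\in C^1[0,1]$ with
$$
|\lambda(0)|\le H,\qquad a_1\le s\le a_2,\qquad |s(t)-s(u)|\le H|t-u|^{\beta-1}.
$$
Let $\mathcal S$ be the set of piecewise continuous functions from $[0,1]$ to $[a_1/2,2a_2]$.

Put $\Lambda(t)=\int_0^t\lambda$ and $\Lambda_n(t)=n^{-1}\sum_{i\le nt}Y_i$. Let $\tilde\Lambda_n$ be the least concave majorant of the points $(i/n,\Lambda_n(i/n))$, $0\le i\le n$. Its slope is the Grenander estimator. As in [11],
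$$
\hat\lambda_n(t)=\int_0^1K_b(t,u)\,d\Lambda_n(u),\qquad \tilde\lambda_n(t)=\int_0^1K_b(t,u)\,d\tilde\Lambda_n(u).
$$
Here $K_b(t,u)=k_b(t-u)=b^{-1}k((t-u)/b)$ for $t\in[b,1-b]$. For other $t$, $k(x)$ is replaced by the linear combination of $k(x)$ and $xk(x)$ that reproduces affine functions. Thus, for $i,j\in\{0,1\}$,
$$
\int_0^1K_b(t,u)\,du=1,\quad \int_0^1uK_b(t,u)\,du=t,\quad |\partial_t^i\partial_u^jK_b(t,u)|\le Cb^{-1-i-j}\mathbf 1_{\{|t-u|\le b\}}. \tag{1}
$$

Under (B1), the partial sums of the errors can be coupled to a Brownian motion with error $o(n^{1/6})$ almost surely [6]. So there is a Brownian motion $W$, depending on $n$, such that
$$
\sup_{t\in[0,1]}\big|\Lambda_n(t)-\Lambda(t)-n^{-1/2}W(t)\big|=o_P(n^{-5/6}), \tag{2}
$$
uniformly over uniformly bounded $\lambda$ with $s\in\mathcal S$. The linear interpolant of $\Lambda_n$ also satisfies (2). Apart from Theorem 3.1, we use the data only through (2), so the other results are unchanged if one takes the majorant of the step function $\Lambda_n$ instead.

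For a function $X$ on an interval $J$, let $\mathrm D_JX$ be its least concave majorant on $J$ minus $X$. Let $\zeta=\mathrm D_{\mathbb R}Z$, where $Z(t)=W(t)-t^2$ with $W$ two-sided. The process $\zeta$ is stationary, and clearly $\mathbb E\zeta(0)>0$. Define
$$
\sigma_\zeta^2=\int_{\mathbb R}\mathrm{Cov}(\zeta(0),\zeta(x))\,dx,\qquad g(\theta)=(2/\theta)^{1/3}\,\mathbb E\zeta(0),\qquad \nu(\theta)=(2/\theta)^{4/3}\sigma_\zeta^2 .
$$
These are finite by Lemma 5.1. With $\|\cdot\|$ the $L_2$-norm, put
$$
q(y)=\int k'(x)k'(x+y)\,dx,\qquad v(s)^2=2\|q\|^2\int_0^1\nu(s(t))^2dt .
$$
We write $k_b'=(k_b)'$, $I=[3b,1-3b]$ and
$$
h=n^{1/3}b,\qquad d=n^{-1/3}\log n,\qquad \rho_n=n^{-1/6}b^{-3/2},\qquad \tau_n=\rho_n^2b^{1/2}=n^{-1/3}b^{-5/2}.
$$
Note that $h$ is a positive power of $n$, up to a constant, and that $\rho_n^2=b^{-2}h^{-1}$.

The symbols $\tilde O$ and $\tilde O_P$ ignore powers of $\log n$. In $n^{-c}$, the exponent $c>0$ may change from line to line and depends only on $\beta$ and $\gamma$. The auxiliary results allow $\lambda$ to depend on $n$, and are therefore uniform in $\lambda$.

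## 3. Smoothed Grenander estimator and kernel estimator

### 3.1. A lower bound

**Theorem 3.1.** *Let the errors be standard normal and $\lambda\in\mathcal F_\beta$. For every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and every measurable $F_n$, which may depend on $\lambda$,*
$$
\mathbb P\Big(\int_b^{1-b}\big|\hat\lambda_n(t)-F_n(t,\tilde\Lambda_n)\big|\,dt\le\delta\, n^{-5/6}b^{-3/2}\Big)\le\eta .
$$

*Proof.* We condition on the level sets of the estimator, as in the classical theory of order restricted tests [16]. A partition of $\{1,\dots,n\}$ into intervals, or blocks, is the partition into level sets if and only if two conditions hold: the block averages $\bar Y_B$ decrease strictly, and each vector $r_B=(Y_i-\bar Y_B)_{i\in B}$ has nonpositive partial sums.

For $|B|\ge2$, let $u_B$ be the increasing affine unit vector on $B$ with sum zero. Let $r_B^\perp$ be the component of $r_B$ orthogonal to $u_B$. The proper partial sums of $u_B$ are negative, so the second condition says that $\langle u_B,Y\rangle$ is at least a certain function of $r_B^\perp$.

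Let $\mathcal H$ be generated by the partition, the averages and the $r_B^\perp$. Then $\tilde\Lambda_n$ is $\mathcal H$-measurable. Orthogonal Gaussian components are independent. Hence, given $\mathcal H$, the variables $\langle u_B,\epsilon\rangle$ are independent standard normals conditioned to exceed $\mathcal H$-measurable levels $z_B$.

Fix $L\ge1$. Call $B$ good if $L^{-1}\le n^{-2/3}|B|\le L$ and $z_B\le L^2$. We claim that the expected proportion of indices in bad blocks is at most $C/L$.

- The expected number of blocks is at most $Cn^{1/3}$, with $C$ depending only on a bound for $\lambda(0)-\lambda(1)$ [14]. So short blocks contribute at most $C/L$.
- The midpoint argument of Lemma 5.1 applies to the Gaussian walk $S_j=\sum_{i\le j}\epsilon_i$. It shows that a given index lies in a long block with probability at most $Ce^{-L^3/C}$.
- Suppose that $i\in B$, the length of $B$ is admissible, and $z_B>L^2$. Summation by parts gives $L^2<\langle u_B,\epsilon\rangle\le C|B|^{-1/2}\max_{|j-i|\le Ln^{2/3}}|S_j-S_i|$. By Kolmogorov's inequality this has probability at most $C/L^2$.

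Choose a nondegenerate compact interval $J$ on which $k'>0$. Call $t\in[b,1-b]$ good if at least half of the indices $i$ with $(t-i/n)/b\in J$ lie in good blocks. By Fubini's theorem, the set of bad $t$ has expected measure at most $C/L$.

For good $t$ and large $n$, this window of indices contains at least $h/C_L$ entire good blocks. On each of them the weights $n^{-1}k_b(t-i/n)$ of $\hat\lambda_n(t)$ decrease by at least $(nb)^{-2}/C$ per index. Their inner product with $u_B$ therefore has modulus at least $(nb^2)^{-1}/C_L$. Moreover $\mathrm{Var}(\langle u_B,\epsilon\rangle\mid\mathcal H)\ge1/C_L$. Consequently
$$
\mathrm{Var}(\hat\lambda_n(t)\mid\mathcal H)\ge h(nb^2)^{-2}/C_L=n^{-5/3}b^{-3}/C_L .
$$

The conditional law of $\hat\lambda_n(t)$ is log-concave, so its density is at most the reciprocal of its standard deviation [12, Lemma 5.5]. Hence the set of $t$ with $|\hat\lambda_n(t)-F_n(t,\tilde\Lambda_n)|\le4\delta n^{-5/6}b^{-3/2}$ has expected measure at most $C/L+C_L\delta$. On the event in the theorem, this set has measure at least $3/4-2b\ge1/2$. Apply Markov's inequality, choosing first $L$ and then $\delta$. ∎

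### 3.2. Limit behavior

For $s=-\lambda'\in\mathcal S$, define $X_s=n^{2/3}\Lambda+n^{1/6}W$ and the localized gap
$$
A_s(u)=\big[\mathrm D_{[u-d,u+d]\cap[0,1]}X_s\big](u).
$$
Since $\mathrm D$ ignores affine functions, $A_s$ depends on $\lambda$ only through $s$. On $[b,1-b]$ put
$$
\mu_s=k_b'*\mathbb EA_s,\qquad U_s=\rho_n^{-1}\,k_b'*(A_s-\mathbb EA_s),
$$
and define the deterministic quantities
$$
R(s)=\int_b^{1-b}\mu_s^2,\qquad V(s)=\rho_n^2\int_b^{1-b}\mathbb EU_s^2 .
$$
Call $s$ *regular* if its oscillation over intervals of length $b$ is $O(n^{-c})$.

**Theorem 3.2.** *We have $\sigma_\zeta^2>0$. Let $\lambda\in C^2[0,1]$ with $\lambda'<0$, let $p\ge1$, and let $N$ be standard normal. Then*
$$
n^{2p/3}\int_b^{1-b}|\tilde\lambda_n-\hat\lambda_n|^p=\int_0^1\mathbb E\Big|(g\circ s)'(t)+\rho_n\|k'\|\,\nu(s(t))^{1/2}N\Big|^pdt+o_P(1+\rho_n^p).
$$

*Proof.* By Lemma 5.3(i) and (ii), uniformly on $[b,1-b]$,
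$$
n^{2/3}(\tilde\lambda_n-\hat\lambda_n)=(g\circ s)'+\rho_nU_s+o_P(1+\rho_n).
$$
By Lemma 5.3(iii), each moment of $U_s(t)$ approaches that of $N(0,\|k'\|^2\nu(s(t)))$, uniformly in $t$. This gives the asserted expression for the expectation of $\int|(g\circ s)'+\rho_nU_s|^p$, up to $o(1+\rho_n^p)$. The variance of this integral is $O(b(1+\rho_n)^{2p})$, because $U_s$ is $3b$-dependent.

So far we have not used $\sigma_\zeta^2>0$. If $\sigma_\zeta^2=0$, the expansion with $p=1$, $\gamma=1/5$ and Gaussian errors contradicts Theorem 3.1. ∎

**Remark 3.3.** For such $\lambda$ and $\gamma\ge1/9$, the estimator $\tilde\lambda_n$ attains the rate in Theorem 3.1.

Theorem 4.1 of [11] asserts that $n^{2/3}\|\tilde\lambda_n-\hat\lambda_n\|_p$ converges in distribution to $\alpha_0\zeta(0)$, for a constant $\alpha_0$. In fact it diverges when $\gamma>1/9$, and it converges to the constant $\alpha_0\mathbb E\zeta(0)$ when $\gamma<1/9$. The proof in [11] replaces the rescaled Brownian increments around every point by one and the same Brownian motion. That identity in law holds at each point, but not jointly.

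The main central limit theorem for $\tilde\lambda_n$ in [11], Theorem 4.4, uses Theorem 4.1 only to see that the distance is $o_P(n^{-1/2})$. In the present model this remains true for $\gamma<2/9$.

The following decomposition is proved in Section 5.1.

**Proposition 3.4.** *Suppose that (2) holds, $\lambda$ is uniformly bounded and $s\in\mathcal S$. Then*
$$
T_n^2=R(s)+V(s)+\tau_nQ_n+\tilde O_P\big((b^{1/2}\tau_nR(s))^{1/2}\big),
$$
*where $Q_n=\tilde O_P(1)$. If $s$ is regular, then $Q_n/v(s)\xrightarrow{d}N(0,1)$.*

**Corollary 3.5.** *Let $\lambda\in C^2[0,1]$ with $\lambda'<0$, and let $2/15<\gamma<4/15$. Then*
$$
\tau_n^{-1}\Big\{T_n^2-\rho_n^2\|k'\|^2\int_0^1\nu(s(t))\,dt\Big\}\xrightarrow{d}N(0,v(s)^2).
$$

*Proof.* Lemma 5.3(ii) gives $R(s)=\tilde O(1+\rho_n^2h^{-3})$. Since $q$ is even and $C^2$, we have $q(y)=\|k'\|^2+O(y^2)$. So Lemma 5.3(iv) and (6) give
$$
V(s)=\rho_n^2\Big\{\|k'\|^2\int_0^1\nu(s)+\tilde O(b+h^{-2})\Big\}.
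$$
In the stated range of $\gamma$, both $R(s)$ and this remainder are $O(n^{-c}\tau_n)$. Apply Proposition 3.4. ∎

## 4. Testing

Let $Y_i^*=\tilde\lambda_n(i/n)+\hat\sigma\epsilon_i^*$, with standard normal $\epsilon_i^*$ independent of each other and of the data. One may take $\hat\sigma=1$, or any estimator with $\hat\sigma=1+o_P(n^{-1/3})$ uniformly over the functions considered. Let $T_n^*$ be the statistic computed from the $Y_i^*$. At level $\alpha\in(0,1)$, the test rejects monotonicity when
$$
\pi_n=\mathbb P(T_n^*\ge T_n\mid Y_1,\dots,Y_n)\le\alpha .
$$
This is the test of [11] without Monte Carlo error. Define
$$
\beta^*(\gamma)=\begin{cases}3/4+1/(6\gamma),&\gamma\le4/15,\\ (1-\gamma)/(2\gamma),&\gamma\ge4/15.\end{cases}
$$

**Theorem 4.1.** *Assume (B1) and (B2), and let $1<\beta\le2$.*

*i) We have $\sup_{\lambda\in\mathcal F_\beta}|\mathbb P_\lambda(\pi_n\le\alpha)-\alpha|\to0$ if and only if $\gamma<4/15$ and $\beta>\beta^*(\gamma)$.*

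*ii) If $\beta<\beta^*(\gamma)$, there is $\lambda\in\mathcal F_\beta$, not depending on $n$, with $\mathbb P_\lambda(\pi_n\le\alpha)\to1$. When $\beta=2$, it can be taken in $C^2[0,1]$.*

*iii) If $\gamma>4/15$ and $\beta>\beta^*(\gamma)$, then $\sup_{\lambda\in\mathcal F_\beta}\mathbb P_\lambda(\pi_n\le\alpha)\to0$.*

Since $\beta^*(\gamma)>1$, no bandwidth in (B2) makes the test valid for all decreasing functions. For $\gamma<2/15$ we have $\beta^*(\gamma)>2$, so the test fails even under assumption (A1) of [11].

*Proof.* Put $x_n=b^{2\beta-4}$, $y_n=(nb^5)^{-1}$ and $z_n=\max(x_n,y_n,\tau_n)$. The condition $\beta<\beta^*(\gamma)$ says exactly that $x_n$ exceeds both $y_n$ and $\tau_n$ by a power of $n$. Similarly, $\gamma>4/15$ says that $y_n$ exceeds $\tau_n$ by a power of $n$. Let $w=(g'\circ s)^2$, which is bounded away from zero, and define
$$
\Delta_n=\int_Iw\,\big\{(k_b'*s)^2-(k_b'*k_b*s)^2-\|q\|^2y_n\big\}\,dt .
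$$
The two squares in the integrand are $O(x_n)$.

By Lemma 5.4, with probability tending to one, $\tilde\lambda_n$ is uniformly bounded and $\tilde s=-\tilde\lambda_n'$ is a regular element of $\mathcal S$. Conditionally on the data, the bootstrap sample satisfies (2) with $\tilde\lambda_n$ in place of $\lambda$. So Proposition 3.4 applies to both samples. Together with Lemma 5.5, it gives
$$
T_n^2-T_n^{*2}=\Delta_n+\tau_n(Q_n-Q_n^*)+O_P(n^{-c}z_n), \tag{3}
$$
uniformly over $\mathcal F_\beta$. Here $Q_n/v(s)$ is asymptotically standard normal. Since $v(\tilde s)/v(s)\to1$ in probability, the conditional law of $Q_n^*/v(s)$ also tends to $N(0,1)$ in probability.

If $z_n=O(\tau_n)$, it follows that $\pi_n=\Phi(-(Q_n+\Delta_n/\tau_n)/v(s))+o_P(1)$, where $\Phi$ is the standard normal distribution function. In that case, uniformly over $\mathcal F_\beta$,
$$
\mathbb P_\lambda(\pi_n\le\alpha)=\Phi\Big(\Phi^{-1}(\alpha)+\frac{\Delta_n}{\tau_nv(s)}\Big)+o(1). \tag{4}
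$$

*Part (iii).* Here $y_n$ dominates, so $\Delta_n\le-y_n/C$ for large $n$. By (3), $\mathbb E\pi_n=\mathbb P(T_n^*\ge T_n)\to1$ uniformly.

*Part (ii).* For $\eta>0$, let $\lambda(0)=0$ and
$$
s(t)=\frac{a_1+a_2}2+\delta\sum_{j\ge1}2^{-j(\beta-1+\eta)}\cos(2^jt).
$$
The $(\beta-1)$-Hölder norms of the terms are summable. Hence $\lambda\in\mathcal F_\beta$ for small $\delta=\delta(\eta)>0$, and $\lambda\in C^2$ if $\beta=2$.

Put $\hat k(x)=\int k(y)\cos(xy)\,dy$, $\kappa_j=\hat k(2^jb)$ and $m_j=2^{j(2-\beta-\eta)}$. Then
$$
\Delta_n=\delta^2\sum_{i,j}m_im_j\,\kappa_i\kappa_j(1-\kappa_i\kappa_j)\int_Iw(t)\sin(2^it)\sin(2^jt)\,dt+O(y_n).
$$
Let $i\le j$. As $w$ is $(\beta-1)$-Hölder, the integral equals $\frac12\mathbf 1_{\{i=j\}}\int_Iw+O(2^{-j(\beta-1)})$. Since $k$ is symmetric and $C^2$,
$$
|\kappa_i\kappa_j(1-\kappa_i\kappa_j)|\le C\min\{(2^jb)^2,(2^jb)^{-2}\}.
$$
Because $-1\le5-3\beta<2$, the remainders add up to at most
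$$
C\sum_jj\,2^{j(5-3\beta)}\min\{(2^jb)^2,(2^jb)^{-2}\}=\tilde O(b^{\beta-1}x_n).
$$

The diagonal main terms are nonnegative. For the index with $1/2\le2^jb<1$ we have $\cos1\le\kappa_j\le\hat k(1/2)<1$, so its term is at least $b^{2\eta}x_n/C_\eta$. Thus (3) yields
$$
T_n^2-T_n^{*2}\ge x_n\{b^{2\eta}/C_\eta-O_P(n^{-c})\},
$$
where $c$ does not depend on $\eta$. Choosing $2\eta\gamma<c$ gives $\mathbb E\pi_n\to0$.

*Part (i).* If $\gamma<4/15$ and $\beta>\beta^*(\gamma)$, then $x_n+y_n=o(\tau_n)$, and (4) gives the claim. For the converse there are three cases.

- If $\gamma\ge4/15$, take a linear $\lambda$ in the class. It also lies in $\mathcal F_2$, and $-\Delta_n\asymp y_n$. Its rejection probability has a limit below $\alpha$, by (iii) or (4) applied with $\beta=2$.
- If $\gamma<4/15$ and $\beta<\beta^*(\gamma)$, use (ii).
- If $\gamma<4/15$ and $\beta=\beta^*(\gamma)$, take $s(t)=(a_1+a_2)/2+\delta b^{\beta-1}\cos(t/b)$ with small $\delta>0$. Since $0<\hat k(1)<1$, we get $\Delta_n\asymp x_n\asymp\tau_n$. By (4), the rejection probability has lower limit above $\alpha$. ∎

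At the customary bandwidth $b\asymp n^{-1/5}$, a much simpler function already defeats the test.

**Theorem 4.2.** *Assume (B1) and (B2) with $\gamma<2/9$. Let $\lambda$ be continuous, with slope $-s_1$ on $[0,t_0]$ and $-s_2$ on $[t_0,1]$, where $0<t_0<1$ and $s_1\ne s_2$ are positive. Then $\mathbb P_\lambda(\pi_n\le\alpha)\to1$.*

*Proof.* Choose $a_1,a_2$ so that $s_1,s_2\in[a_1,a_2]$. The assumption on $\gamma$ gives $h^{-1}=O(n^{-c}b^{1/2})$ and $\tau_n=O(n^{-c}/b)$.

Let $S(x)=s_1+(s_2-s_1)\int_{-\infty}^xk$. By (1) and (8), with probability tending to one,
$$
\tilde s(t)=S((t-t_0)/b)+\tilde O(h^{-3/2})\quad\text{on }[0,1]. \tag{5}
$$
Put $\Gamma=g(s_2)-g(s_1)\neq0$. As $g$ is monotone, $f=(g\circ S)'/\Gamma$ is a probability density. Lemma 5.3(ii) gives
$$
\mu_s(t)=\frac\Gamma b\,k\Big(\frac{t-t_0}b\Big)+\tilde O\Big(\frac1{bh}\Big),\qquad \mu_{\tilde s}(t)=\frac\Gamma b\,(k*f)\Big(\frac{t-t_0}b\Big)+\tilde O\Big(\frac1{bh}\Big).
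$$
The remainders are $o(b^{-1/2})$. Hence $bR(s)\to\Gamma^2\|k\|^2$ and $bR(\tilde s)\to\Gamma^2\|k*f\|^2$ in probability.

By (5), $\tilde s-s=\tilde O(h^{-3/2})$ outside $[t_0-b,t_0+b]$. Lemma 5.3(iv) therefore gives $V(\tilde s)-V(s)=\tilde O(\rho_n^2(b+h^{-3/2}))=o(1/b)$. By Proposition 3.4, applied to both samples,
$$
b\,(T_n^2-T_n^{*2})\xrightarrow{\mathbb P}\Gamma^2\big(\|k\|^2-\|k*f\|^2\big).
$$
The Fourier transform of $f$ has modulus less than one away from the origin, so the limit is positive by Plancherel's theorem. Thus $\mathbb E\pi_n\to0$. ∎

**Remark 4.3.** At $\gamma=1/5$, the corner shifts $T_n^2$ by a number of standard deviations of order $n^{1/30}$. This grows slowly, and there is no conflict with the simulations for $n=100$ in [11]. We do not treat power, a separate bandwidth for resampling, or the density and hazard models.

## 5. Auxiliary results and proofs

### 5.1. Proofs for Section 3

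The first lemma is a version of the localization in [4, 8].

**Lemma 5.1.** *Let $X=W-F$ on a closed interval $J$, possibly $\mathbb R$, where $F(x)-a_1x^2/4$ is convex. For $x\in J$ and $r\ge1$, put $J_r=J\cap[x-r,x+r]$. Then $0\le\mathrm D_{J_r}X(x)\le\mathrm D_JX(x)$, and*
$$
\mathbb P\big(\mathrm D_{J_r}X(x)\ne\mathrm D_JX(x)\big)\le Ce^{-r^3/C},\qquad \mathbb P\big(\mathrm D_JX(x)>r\big)\le Ce^{-r/C},
$$
*where $C$ depends only on $a_1$. If $|J|\le n$, then $\sup_J\mathrm D_JX=\tilde O(1)$ with probability tending to one.*

*Proof.* Let $\ell$ be the length of the component of $\{\mathrm D_JX>0\}$ containing $x$, with $\ell=0$ if there is none. On this component the majorant is a chord of $X$. Put $O(r)=\sup_{|y-x|\le r}|W(y)-W(x)|$.

At the midpoint of the component, $X$ lies below the chord. This forces $a_1\ell^2/16\le2O(\ell)$. Summing Gaussian tail bounds over the ranges $2^jr<\ell\le2^{j+1}r$ gives $\mathbb P(\ell>r)\le Ce^{-r^3/C}$.

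If $\ell\le r$, the two gaps agree at $x$. Convexity of $F$ gives $\mathrm D_JX(x)\le2O(\ell)$, and hence $\mathbb P(\mathrm D_JX(x)>2r)\le\mathbb P(\ell>r)+\mathbb P(O(r)>r)$. Finally, a union bound over the integers in $J$ excludes components longer than $\log n$, and the modulus of continuity of $W$ gives the last claim. ∎

We apply the lemma to $X_s$ after rescaling time by $n^{1/3}$. It shows that all moments of $A_s(u)$ are bounded, and that $A_s(u)-\mathrm D_{[0,1]}X_s(u)$ is smaller than any power of $n$ in every $L_p(\mathbb P)$.

The process $A_s$ is $2d$-dependent. So $C_s(u,u')=\mathrm{Cov}(A_s(u),A_s(u'))$ is bounded and vanishes for $|u-u'|>2d$. Put $\omega_s(u)=\sup_{|u'-u|\le3d}|s(u')-s(u)|$.

**Lemma 5.2.** *Let $J=[u-3d,u+3d]\subset[0,1]$ and $|u'-u|\le2d$. Let $s=\theta+f\in\mathcal S$, with a constant $\theta\in[a_1/2,2a_2]$. Each of $\mathbb EA_s(u)$ and $C_s(u,u')$ equals its value at $f=0$ plus*
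$$
\int_J\chi f+\tilde O\big(\sup_J|f|^2\big),
$$
*where $\chi$ does not depend on $f$ and $\int_J|\chi|=\tilde O(1)$. Moreover,*
$$
\mathbb EA_s(u)=g(s(u))+\tilde O(\omega_s(u)+n^{-1}),\qquad n^{1/3}\int C_s(u,u')\,du'=\nu(s(u))+\tilde O(\omega_s(u)+n^{-1}). \tag{6}
$$

*Proof.* Let $\Xi_s$ be $A_s(u)$, $A_s(u')$ or their product. Its second moment is bounded uniformly in $s$. On $J$, up to an affine function, $X_s$ is obtained from $X_\theta$ by adding to $W$ a drift with derivative
$$
\varphi(x)=-n^{1/2}\int_{u-3d}^xf,\qquad \|\varphi\|^2\le n(6d)^3\sup_J|f|^2=\tilde O\big(\sup_J|f|^2\big).
$$
By the Cameron–Martin formula, $\mathbb E\Xi_s=\mathbb E[\Xi_\theta\mathcal E]$ with $\mathcal E=\exp(\int_J\varphi\,dW-\|\varphi\|^2/2)$. Also
$$
\mathbb E\Big(\mathcal E-1-\int_J\varphi\,dW\Big)^2=e^{\|\varphi\|^2}-1-\|\varphi\|^2 .
$$
For $\|\varphi\|\le1$, the Cauchy–Schwarz inequality gives
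$$
\mathbb E\Xi_s=\mathbb E\Xi_\theta+\mathbb E\Big[\Xi_\theta\int_J\varphi\,dW\Big]+O(\|\varphi\|^2).
$$
For $\|\varphi\|>1$ this follows from the moment bound alone. The middle term is a bounded linear functional of $\varphi\in L_2(J)$, so it has the stated form. Combining the three expansions gives the one for the covariance.

For (6), take $\theta=s(u)$ and use Lemma 5.1 to pass to the whole line. By Brownian scaling, the gap process of $W(x)-\theta x^2/2$ on $\mathbb R$ has the law of $(2/\theta)^{1/3}\zeta((\theta/2)^{2/3}x)$. Its mean is $g(\theta)$ and its integrated covariance is $\nu(\theta)$. ∎

**Lemma 5.3.** *The following hold uniformly in $s\in\mathcal S$ and $t,t'\in[b,1-b]$.*

*i) If (2) holds and $\lambda$ is uniformly bounded, then $\sup_{[b,1-b]}|n^{2/3}(\tilde\lambda_n-\hat\lambda_n)-\mu_s-\rho_nU_s|=o_P(\rho_nb^{1/2})$.*

*ii) We have $\mu_s(t)=k_b'*(g\circ s)(t)+\tilde O\big(b^{-2}\int_{t-b}^{t+b}\omega_s+b^{-1}h^{-2}\big)$.*

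*iii) The process $U_s$ is $3b$-dependent for large $n$, and its joint cumulants of order $j\ge2$ are $\tilde O(h^{1-j/2})$. If $s$ is regular, then*
$$
\mathrm{Cov}(U_s(t),U_s(t'))=\nu(s(t))\,q((t-t')/b)+O(n^{-c}).
$$

*iv) For $u\in I$, the quantity $\Psi(s(u+\cdot))=n^{1/3}\int q((u-u')/b)\,C_s(u,u')\,du'$ is a functional of the restriction of $s(u+\cdot)$ to $[-3d,3d]$, and*
$$
V(s)=\rho_n^2\Big\{\int_I\Psi(s(u+\cdot))\,du+\tilde O(b)\Big\}.
$$
*We have $\Psi=\tilde O(1)$. If the constant $\theta$ and the function $\theta+f$ take values in $[a_1/2,2a_2]$, then*
$$
\Psi(\theta+f)=\Psi(\theta)+\mathcal L_\theta f+\tilde O(\|f\|_\infty^2), \tag{7}
$$
*where $\mathcal L_\theta$ is integration against a function of $L_1$-norm $\tilde O(1)$.*

*Proof.* (i) Integration by parts gives $\tilde\lambda_n-\hat\lambda_n=k_b'*(\tilde\Lambda_n-\Lambda_n)$. Taking majorants is a contraction for the supremum norm. So by (2), $n^{2/3}(\tilde\Lambda_n-\Lambda_n)$ is uniformly within $o_P(n^{-1/6})$ of $\mathrm D_{[0,1]}X_s$. Now use $\int|k_b'|\le C/b$ and $n^{-1/6}/b=\rho_nb^{1/2}$. Replacing $\mathrm D_{[0,1]}X_s$ by $A_s$ costs at most $Cb^{-2}\int|\mathrm D_{[0,1]}X_s-A_s|$, which is negligible.

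(ii) Apply (6) for $u\in[3d,1-3d]$. For the other $u$, the bound $|k'(x)|\le C(1-|x|)_+$ gives $|k_b'(t-u)|\le Cdb^{-3}$. Their contribution is $O(d^2b^{-3})=\tilde O(b^{-1}h^{-2})$.

(iii) The dependence range is $2b+2d\le3b$. Cut $[0,1]$ into cells of length $2d$. Then $U_s(t)$ is a sum of $O(h)$ nonzero centered terms, each $\tilde O(h^{-1/2})$ in every $L_p(\mathbb P)$. These terms are $1$-dependent across cells, jointly in $t$. A joint cumulant of such terms vanishes unless their cells form a connected cluster, which gives the cumulant bound.

In the double integral for the covariance, replacing $k_b'(t'-u')$ by $k_b'(t'-u)$ costs $\tilde O(h^{-1})$. What remains is
$$
b^3\int k_b'(t-u)k_b'(t'-u)\Big\{n^{1/3}\int C_s(u,u')\,du'\Big\}du .
$$
Points $u\notin[3d,1-3d]$ contribute $\tilde O(h^{-1})$. For the others, use (6) and regularity.

(iv) The first claim follows from stationarity of the Brownian increments. Next,
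$$
V(s)=\iint C_s(u,u')\Big\{\int_b^{1-b}k_b'(t-u)k_b'(t-u')\,dt\Big\}\,du\,du' .
$$
The inner integral is $O(b^{-3})$, and for $u\in I$ it equals $b^{-3}q((u-u')/b)$. This gives the formula for $V(s)$. Integrating the expansion in Lemma 5.2 over $u'$ gives (7). ∎

*Proof of Proposition 3.4.* Put $Q_n^0=b^{-1/2}\int_b^{1-b}(U_s^2-\mathbb EU_s^2)$. With norms taken over $[b,1-b]$,
$$
\|\mu_s+\rho_nU_s\|^2=R(s)+V(s)+\tau_nQ_n^0+2\rho_n\int\mu_sU_s .
$$
By Lemma 5.3(iii), the last term is centered with variance $\tilde O(\rho_n^2bR(s))=\tilde O(b^{1/2}\tau_nR(s))$. By Lemma 5.3(i), $T_n^2$ differs from the left side by
$$
o_P\big((b^{1/2}\tau_nR(s))^{1/2}\big)+o_P(\tau_n)(1+\|U_s\|).
$$
So we may take $Q_n=Q_n^0+o_P(1)(1+\|U_s\|)$. Here $\|U_s\|$ is $\tilde O_P(1)$ in general, and $O_P(1)$ for regular $s$.

Cutting the integral into pieces of length $3b$ writes $Q_n^0$ as a sum of $O(1/b)$ centered $1$-dependent terms, each $\tilde O(b^{1/2})$ in every $L_p(\mathbb P)$. Its cumulant of order $j\ge2$ is therefore $\tilde O(b^{j/2-1})$. In particular $Q_n=\tilde O_P(1)$.

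Finally, the fourth cumulant bound gives
$$
\mathrm{Cov}(U_s(t)^2,U_s(t')^2)=2\,\mathrm{Cov}(U_s(t),U_s(t'))^2+\tilde O(h^{-1}),
$$
and the left side vanishes for $|t-t'|>3b$. For regular $s$ this yields $\mathrm{Var}\,Q_n^0=v(s)^2+o(1)$. By Theorem 3.2, $v(s)$ is bounded away from zero. Asymptotic normality follows by the method of moments. ∎

### 5.2. Proofs for Section 4

Put $\lambda_b(t)=\int_0^1K_b(t,u)\lambda(u)\,du$ and $e_n=b^{\beta-1}+h^{-3/2}$, so that $(e_n/b)^2\asymp x_n+y_n$. For $t\in I$, let
$$
G(t)=n^{-1/2}\int(k_b'*k_b')(t-u)\,dW(u).
$$

**Lemma 5.4.** *Let $\lambda$ be uniformly bounded with $s\in\mathcal S$. With probability tending to one,*
$$
\sup_{[0,1]}\big|(\tilde\lambda_n-\lambda_b)^{(i)}\big|=\tilde O(b^{1-i}h^{-3/2}),\qquad i=0,1. \tag{8}
$$
*If $\lambda\in\mathcal F_\beta$, then on the same event*
$$
\|\tilde\lambda_n-\lambda\|_\infty=\tilde O(be_n),\qquad\|\tilde s-s\|_\infty=\tilde O(e_n),\qquad\sup_{[2b,1-2b]}(\omega_s+\omega_{\tilde s})=O(n^{-c}e_n), \tag{9}
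$$
*and $k_b'*\tilde s=k_b'*k_b*s-G+\tilde O(b^{-1}h^{-2})$ uniformly on $I$.*

*Proof.* Let $M=\tilde\Lambda_n-\Lambda$. By (2) and Lemma 5.1, with probability tending to one, $M=n^{-1/2}W+\tilde O(n^{-2/3})$ uniformly. By the modulus of continuity of $W$, we may also assume that $M$ oscillates by $\tilde O((\ell/n)^{1/2})$ on all intervals of length $\ell\ge d$.

We have $(\tilde\lambda_n-\lambda_b)^{(i)}(t)=\int\partial_t^iK_b(t,u)\,dM(u)$. Integrate by parts against $M-M(t)$ and use (1). Including the boundary terms, the result is $\tilde O(b^{-1-i}(b/n)^{1/2})$, which is (8).

The weights $K_b$ reproduce affine functions, and hence $\partial_tK_b$ reproduces their slopes. So $(\lambda_b-\lambda)^{(i)}=O(b^{\beta-i})$, which gives the first two bounds in (9).

On $[b,1-b]$ we have $\tilde s=k_b*s-k_b''*M$. Over a distance $3d$, the functions $s$ and $k_b*s$ change by $O(d^{\beta-1})$, and $k_b''*M$ changes by $\tilde O(b^{-2}(d/n)^{1/2})=\tilde O(h^{-2})$. Both amounts are $O(n^{-c}e_n)$. The last claim follows by convolving this identity with $k_b'$ and replacing $M$ by $n^{-1/2}W$. ∎

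**Lemma 5.5.** *Uniformly over $\mathcal F_\beta$, we have $R(s)+R(\tilde s)=\tilde O_P(x_n+y_n)$ and*
$$
R(s)-R(\tilde s)=\Delta_n+O_P(n^{-c}z_n),\qquad V(s)-V(\tilde s)=O_P(n^{-c}z_n).
$$

*Proof.* We work on the event of Lemma 5.4.

*The term $R$.* Let $r$ be $s$ or $\tilde s$. Within distance $2b$ of $t$ we have $r=s(t)+\tilde O(e_n)$. Since $\int k_b'=0$, Lemma 5.3(ii) shows that both $\mu_r$ and $k_b'*r$ are $\tilde O(e_n/b)$ on $[b,1-b]$. This proves the first claim.

For $t\in I$, expand $g$ about $s(t)$ and use (9). This gives
$$
\mu_r(t)=g'(s(t))\,(k_b'*r)(t)+O(n^{-c}e_n/b).
$$
The set $[b,1-b]\setminus I$ has measure $4b$. Therefore
$$
R(s)-R(\tilde s)=\int_Iw\,\big\{(k_b'*s)^2-(k_b'*k_b*s-G)^2\big\}+O(n^{-c}z_n).
$$
The process $G$ is centered, Gaussian and $4b$-dependent, with variance $\|q\|^2y_n$. By Chebyshev's inequality,
$$
\int_Iw\,(k_b'*k_b*s)\,G=O_P\big((bx_ny_n)^{1/2}\big),\qquad\int_Iw\,(G^2-\|q\|^2y_n)=O_P(b^{1/2}y_n).
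$$
This proves the claim for $R$.

*The term $V$.* A bound of first order in $\tilde s-s$ is too weak here, so we show that the linear terms cancel. First, as functionals on continuous functions with the supremum norm,
$$
\|\mathcal L_\theta-\mathcal L_{\theta'}\|=\tilde O(|\theta-\theta'|)\qquad\text{for }\theta,\theta'\in[a_1,a_2],\ |\theta-\theta'|\le a_1/2. \tag{10}
$$
To see this, take $\|f\|_\infty=|\theta-\theta'|$ and expand $\Psi(\theta'+f)-\Psi(\theta')$ by (7), once about $\theta$ and once about $\theta'$. The two expansions give $(\mathcal L_\theta-\mathcal L_{\theta'})f=\tilde O(|\theta-\theta'|^2)$.

Partition $I$ into intervals $[t_j,t_{j+1}]$ of length between $b$ and $2b$. Put $\theta_j=s(t_j)$ and $E=\lambda-\tilde\lambda_n$, so that $E'=\tilde s-s$. For $u\in[t_j,t_{j+1}]$, (7) and (9) give
$$
\Psi(\tilde s(u+\cdot))-\Psi(s(u+\cdot))=\mathcal L_{\theta_j}E'(u+\cdot)+\tilde O(e_n^2).
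$$
By Fubini's theorem, the linear terms integrate over $I$ to
$$
\sum_j\mathcal L_{\theta_j}\{E(t_{j+1}+\cdot)-E(t_j+\cdot)\}.
$$
Now sum by parts. The two end terms are $\tilde O(be_n)$. Each of the other $O(1/b)$ terms has the form $(\mathcal L_{\theta_{j-1}}-\mathcal L_{\theta_j})E(t_j+\cdot)$, and is $\tilde O(be_n^2)$ by (9) and (10). Hence Lemma 5.3(iv) yields
$$
V(\tilde s)-V(s)=\tilde O\big(\rho_n^2(e_n^2+b)\big)=\tilde O\big(h^{-1}(x_n+y_n)+b^{1/2}\tau_n\big)=O(n^{-c}z_n).\qquad∎
$$

## References

[1] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1, 1071–1095.

[2] Csörgő, M. and Horváth, L. (1988). Central limit theorems for $L_p$-norms of density estimators. *Probab. Theory Related Fields* 80, 269–291.

[3] Durot, C., Groeneboom, P. and Lopuhaä, H. P. (2013). Testing equality of functions under monotonicity constraints. *J. Nonparametr. Stat.* 25, 939–970.

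[4] Durot, C. and Tocquet, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* 39, 217–240.

[5] Groeneboom, P. and Jongbloed, G. (2012). Isotonic $L_2$-projection test for local monotonicity of a hazard. *J. Statist. Plann. Inference* 142, 1644–1658.

[6] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34, 33–58.

[7] Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. *IMS Collections* 1, 282–292.

[8] Kulikov, V. N. and Lopuhaä, H. P. (2006). The limit process of the difference between the empirical distribution function and its concave majorant. *Statist. Probab. Lett.* 76, 1781–1786.

[9] Kulikov, V. N. and Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* 21, 356–377.

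[10] Lopuhaä, H. P. and Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* 139, 119–128.

[11] Lopuhaä, H. P. and Musta, E. (2019). Central limit theorems for the $L_p$-error of smooth isotonic estimators. *Electron. J. Stat.* 13, 1031–1098. Statements and numbering refer to the 2018 preprint, arXiv:1805.12430.

[12] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

[13] Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* 19, 724–740.

[14] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 1083–1104.

[15] Mukerjee, H. (1988). Monotone nonparametric regression. *Ann. Statist.* 16, 741–750.

[16] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

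[17] Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* 38, 1953–1977.
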